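# A CLASSIFICATION OF THE MEMORYLESS INDEX RULES THAT RESOLVE DEGENERACY IN THE PRINCIPAL PIVOTING METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least-index rule prevents circling in the principal pivoting method. We determine all the rules that do so, among those which see only the set of tied indices. Each is governed by a binary tree whose leaves are the indices. It may choose the leftmost tied leaf, or any leaf of a subtree which contains that leaf and consists entirely of tied leaves. Every such rule makes a major cycle finite for all P-matrices and all positive semi-definite matrices. Every other rule can circle on a symmetric positive definite matrix, with a circle of length at most $2n$, where $n$ is the number of non-distinguished rows.

For P-matrices, the same rules make Lemke's algorithm and Cottle's parametric algorithm finite, and the converse holds after one index is deleted. Finally, for Bard-type pivoting on P-matrices of even order $n$, every finite rule of this kind needs at least $3^{n/2}-1$ pivots on some problem. A randomized rule attains this bound in expectation. On nondegenerate problems, a deterministic rule attains it within a factor $O(n)$.

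# PART I

# THE FINITE RULES FOR THE PRINCIPAL PIVOTING METHOD

## 1. Introduction

The linear complementarity problem $(q,M)$ asks for a solution of

$$w=q+Mz,\qquad w\ge 0,\quad z\ge 0,\qquad w^Tz=0. \tag{1}$$

We call the pair $(w_i,z_i)$ *row* $i$. A *basis* specifies one basic variable in each row. Under degeneracy, a pivoting method may have several rows to choose from, and bad choices can make it *circle*, that is, repeat a sequence of bases forever.

Murty [13] showed that choosing the least index makes Bard-type pivoting finite for P-matrices (matrices with positive principal minors). Bland [1] gave a rule of the same kind for the simplex method. Chang [2] proved that the least-index rule makes the Dantzig–Cottle principal pivoting method (PPM) [7] finite for P-matrices and positive semi-definite matrices, and Cottle and Chang [4] extended this to sufficient matrices.

Later work on related methods has enlarged the supply of finite rules, mostly by using the history of the computation [6], [10]. It has also characterized the matrices on which a given rule works [11]. On the negative side there are particular circling examples [2], [15], and running-time lower bounds for classes of index-based simplex rules [8].

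Chang's rule needs nothing but the set of tied indices. Which other ways of choosing from that set would have done as well? We know of no earlier treatment of this question. In this part we answer it completely. The answer is the same for symmetric positive definite matrices, for P-matrices and for positive semi-definite matrices.

## 2. Rules and trees

Let $N=\{1,\dots,n\}$. A *rule* $F$ assigns to each nonempty $S\subseteq N$ a nonempty set $F(S)\subseteq S$ of permitted choices. It is *deterministic* if every $F(S)$ has one element. We write $F\subseteq F'$ if $F(S)\subseteq F'(S)$ for all $S$. A rule is *finite*, for a given method and class of matrices, if no sequence of permitted choices makes the method run forever.

### 2.1. A brief review of the methods

**Bard-type scheme for $(p,M)$, where $M$ is a P-matrix of order $n$.**

*Step 0.* Start from $w=p+Mz$ with $w$ basic.

*Step 1.* Let $S$ be the set of rows whose basic variable is negative in the current basic solution. If $S$ is empty, stop.

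*Step 2.* Choose $t\in F(S)$, exchange the two variables of row $t$, and return to Step 1.

The PPM consists of finitely many *major cycles*, each of which treats one negative *distinguished* variable. We use the symmetric version [2, Part I, Sections 2.2 and 3.1]. The matrix has order $n+1$, its rows are numbered $0,\dots,n$, and the distinguished variable lies in row 0. (Different major cycles may use different rules.)

A nonnegative variable has lower bound 0. A negative variable has no lower bound in the P-matrix version, and a fixed bound $\beta<0$ in the positive semi-definite version. The nonbasic variables of rows $1,\dots,n$ are at their bounds. The nonbasic variable of row 0 is the *driving* variable.

**A major cycle.**

*Step 1.* Increase the driving variable until the distinguished variable reaches zero, or until a decreasing basic variable in one of the rows $1,\dots,n$ reaches its bound. If neither happens, stop. If the distinguished variable reaches zero, the major cycle ends, whatever else blocks.

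*Step 2.* Let $S\subseteq N$ be the set of blocking rows, and choose $t\in F(S)$. If the current diagonal entry of row $t$ is positive, pivot on it. If it is zero, perform the block pivot on rows 0 and $t$. Return to Step 1.

In both methods we call $S$ the *candidate set*.

We use two standard facts [5]. First, both matrix classes are invariant under principal pivoting, so diagonal entries are always nonnegative. Second, if $M$ is a P-matrix and $x\neq0$, then $x_j(Mx)_j>0$ for some $j$. Hence, in either class,

$$\text{there is no } x \text{ with } x_j(Mx)_j\le 0 \text{ for all } j \text{ and } x_i(Mx)_i<0 \text{ for some } i. \tag{2}$$

The Bard-type scheme is a completely degenerate major cycle. To see this, take

$$q=\begin{pmatrix}-1\\0\end{pmatrix},\qquad \mathcal M=\begin{bmatrix}\mu&r^T\\p&M\end{bmatrix}. \tag{3}$$

In rows $1,\dots,n$ the basic variables are zero, and their rates of change form the basic solution for $(p,M)$. So the two methods have the same candidate sets until the scheme stops. If $M$ is a P-matrix, so is $\mathcal M$ for $r=0$, $\mu=1$. If $M$ is symmetric positive definite, so is $\mathcal M$ for $r=p$ and large $\mu$.

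### 2.2. Tree rules

A *tree* $T$ is a rooted binary tree, with left and right children distinguished, whose leaves are labeled by the elements of $N$. Reading the leaves from left to right orders $N$, and $\min S$ refers to this order.

A *cluster* is the set of leaves below a node; single leaves are clusters. Clusters are intervals of the order, and two clusters that meet are nested. A *cherry* is a cluster with two elements. Every cluster with more than one element contains a cherry.

**Tree rule.** $F_T(S)$ is the largest cluster $B$ such that $\min S\in B\subseteq S$.

**Example 1.** For $T=((1,2),(3,4))$, the rule $F_T$ permits any choice from $\{1,2,3,4\}$, either 1 or 2 from $\{1,2,4\}$, and only 2 from $\{2,3,4\}$.

## 3. Finiteness of the tree rules

As in Murty's and Chang's proofs, we look for two steps whose sign patterns contradict (2). The following lemma finds them.

**Lemma 1.** Let $i_h\in F_T(S_h)$ for $h=1,2,\dots$, and let $K$ be the set of indices that occur infinitely often as $i_h$. There are a cluster $B$ and arbitrarily late steps $h'<h$ such that

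(a) $i_{h'}\in B\cap S_{h'}\cap S_h$;

(b) $i_g\notin B$ for $h'<g<h$;

(c) $S_{h'}\cap K\subseteq B$ and $S_h\cap K\subseteq B$.

*Proof.* Let $m$ be the rightmost element of $K$. Call a cluster *active* at step $h$ if it contains $m$ and $\min S_h$ and is contained in $S_h$. Whenever $i_h=m$, the cluster $F_T(S_h)$ is active. The clusters containing $m$ are nested. Let $B$ be the largest one that is active infinitely often.

Let $B$ be active at step $h$, and let $h'$ be the last earlier step with $i_{h'}\in B$. By taking $h$ large, we can make $h'$ arbitrarily large and ensure that no larger cluster is active at $h'$. Then (a) and (b) hold.

The cluster $F_T(S_{h'})$ meets $B$. It cannot properly contain $B$, since it would then be active at $h'$. So it lies in $B$, and $\min S_{h'}\in B$. The interval $B$ now contains $\min S_{h'}$, $\min S_h$ and $m$, which gives (c). □

**Theorem 1.** If $F\subseteq F_T$ for some tree $T$, then every major cycle with a P-matrix or a positive semi-definite matrix is finite. The Bard-type scheme with a P-matrix is finite from every starting basis.

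*Proof.* By (3) and invariance under principal pivoting, it suffices to treat a major cycle. Suppose it is infinite.

Every move of positive length increases $w_0+z_0$. A move ends at one of finitely many points, since the point is determined by the basis, the values of the non-driving nonbasic variables, and a blocking variable with its bound. Hence the point $(w,z)$ is eventually constant.

Let $K\subseteq N$ be the set of rows chosen infinitely often. Discard enough steps that the point is constant and only rows of $K$ are chosen. For $j\in K$, both $w_j$ and $z_j$ block at some step, so both are at their bounds.

Let $(\omega^h,\zeta^h)$ be the rate of change of $(w,z)$ with respect to the driving variable at step $h$. Then $\omega^h=M\zeta^h$. For $j\in N$, the nonbasic variable of row $j$ has rate zero; let $a_j^h$ be the rate of the basic one. For $j\in K$ we have

$$j\in S_h\iff a^h_j<0 .$$

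In row 0, one rate is 1 and the other is a diagonal entry. So the pair $(\omega_0^h,\zeta_0^h)$ is nonnegative and nonzero.

Take $B,h',h$ from Lemma 1, and put $i=i_{h'}$. There is $\lambda>0$ with

$$(\zeta_0^h-\lambda\zeta_0^{h'})(\omega_0^h-\lambda\omega_0^{h'})\le0 .$$

Indeed, if both $\zeta$'s or both $\omega$'s are positive, choose $\lambda$ to make one factor vanish. Otherwise the two pairs lie on different axes, and any $\lambda$ works.

Let $x=\zeta^h-\lambda\zeta^{h'}$, and let $j\in N$. If row $j$ has the same basic variable at both steps, then $x_j(Mx)_j=0$. Otherwise $j\in K$ and

$$x_j(Mx)_j=-\lambda\, a_j^ha_j^{h'} .$$

By (b), the only such row in $B$ is $i$, and by (a) both its rates are negative. By (c), both rates are nonnegative for every such row outside $B$. Thus $x$ contradicts (2). □

**Remark.** The proof uses only (2) and the nonnegativity of the diagonal entries. Both hold for the sufficient matrices of [4].

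## 4. Circling examples for all other rules

A *loop* of $F$ consists of distinct indices $i_1,\dots,i_k$, with $k\ge3$, and sets $S_1,\dots,S_k$ such that

(i) $i_t\in S_t$ and $i_{t+1}\in F(S_t)$ for $t<k$;

(ii) $S_k=\{i_k,i_1\}$, $\;i_1\in F(S_k)$, and $i_k\notin S_1$;

(iii) $i_s\notin S_t$ for $s<t<k$.

The sets $S_1,\dots,S_{k-1}$ may contain any indices other than $i_1,\dots,i_k$. We show that a loop produces a circle, and then that a rule without loops is contained in a tree rule.

**Lemma 2.** If $F$ has a loop with $k$ indices, there are a symmetric positive definite matrix $M$ of order $n$ and a vector $p$ for which the Bard-type scheme can return to its initial basis after $2k$ permitted pivots.

*Proof.* Renumber so that $i_t=t$. For $t<j$ with $(j,t)\ne(k,1)$, put

$$c_{jt}=\begin{cases}4&\text{if } j=t+1\le k,\\ 2&\text{if } t<k,\ j>t+1 \text{ and } j\in S_t,\\ 1/2&\text{otherwise.}\end{cases}$$

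For small $\delta>0$, define a matrix $G$ with unit diagonal. For the pairs just considered, let

$$g_{jt}=c_{jt},\qquad g_{tj}=\pm\,\delta^{2(j-t)}c_{jt},$$

with the minus sign exactly when $k\in\{t,j\}$. The two remaining entries are

$$g_{1k}=4,\qquad g_{k1}=-4\delta^{2-2k}.$$

Consider the system $w=\mathbf 1+Gz$, where $\mathbf 1$ is the vector of ones. We name a basis by the set of rows in which $z$ is basic.

*The basis $\{t\}$, for $t\le k$.* Here $z_t=-1$ and $w_j=1-g_{jt}$ for $j\neq t$. As $\delta\to0$, every entry above the diagonal except $g_{1k}$ tends to zero. By (i)–(iii) and the choice of $c_{jt}$, the candidate set is exactly $S_t$ for small $\delta$. So the rule permits a pivot in row $t'$, where $t'=t+1$ for $t<k$, and $t'=1$ for $t=k$.

*The basis $\{t,t'\}$.* We have $g_{t't}=4$. Writing $c=g_{tt'}$,

$$z_t=-\frac{1-c}{1-4c},\qquad z_{t'}=\frac{3}{1-4c},\qquad w_j=1+g_{jt}z_t+g_{jt'}z_{t'} .$$

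Suppose first that $t<k$. Then $c\to0$, so $z_t\to-1$ and $z_{t'}\to3$.

- For $j>t+1$, we have $g_{jt}\le2$ and $g_{jt'}\ge\frac12$. Hence $\liminf w_j\ge 1-2+\frac32>0$.
- For $j<t$, we have $g_{jt}\to0$, and $g_{jt'}$ tends to 0 or equals 4. Hence $\liminf w_j\ge1$.

Suppose now that $t=k$. Then $c\to-\infty$, so $z_k\to-\frac14$, while $z_1$ is positive and tends to 0. For $j\notin\{1,k\}$, the entry $g_{jk}$ tends to 0 or equals $\frac12$, and $g_{j1}$ is bounded. Hence $\liminf w_j\ge\frac78$.

In both cases the only candidate is $t$ when $\delta$ is small, and the forced pivot leads to $\{t'\}$. We obtain the circle

$$\{1\}\to\{1,2\}\to\{2\}\to\cdots\to\{k\}\to\{k,1\}\to\{1\}. \tag{4}$$

*Symmetry.* Multiply both variables of row $j$ by $\delta^j$. This changes no signs, and replaces $G$ by the matrix $H$ with $h_{jt}=\delta^{j-t}g_{jt}$. We have $h_{kj}=-h_{jk}$ for $j\ne k$. The submatrix $H'$ obtained by deleting row and column $k$ is symmetric and tends to the identity.

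Let $u=(h_{jk})_{j\neq k}$. Pivoting on $h_{kk}=1$, and listing row $k$ last, gives

$$M=\begin{bmatrix}H'+uu^T&u\\u^T&1\end{bmatrix}.$$

This matrix is symmetric positive definite for small $\delta$. Its initial basis is the basis $\{k\}$ of (4). □

For $k=3$, (4) is the circle of length six known from Stickney and Watson [15] and from Chang [2].

**Lemma 3.** If $F$ has no loop, then $F\subseteq F_T$ for some tree $T$.

*Proof.* Select one element of $F(\{i,j\})$ for each pair of indices. This defines a tournament, and a cyclic triangle in it would be a loop. So the tournament is transitive, and we may renumber so that

$$i\in F(\{i,j\})\quad\text{whenever } i<j. \tag{5}$$

Let $\Gamma_a$ be the directed graph on $\{a,\dots,n\}$ with an arc $i\to j$ whenever $i\in S$ and $j\in F(S)$ for some $S\subseteq\{a,\dots,n\}$. By (5), there is an arc from each vertex to every smaller one.

*Claim.* If $\min S=a$ and $b\in F(S)\setminus\{a\}$, then $S$ contains every vertex reachable from $b$ in $\Gamma_{a+1}$.

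Suppose $h\notin S$ is reachable. Take a shortest path $b=i_2\to\cdots\to i_k=h$. Then $k\ge3$. For $2\le t<k$, let $S_t\subseteq\{a+1,\dots,n\}$ be a set giving the arc $i_t\to i_{t+1}$. Put $i_1=a$, $S_1=S$ and $S_k=\{h,a\}$.

Conditions (i) and (ii) hold, by (5). Condition (iii) holds for $s=1$, since $a\notin S_t$ for $1<t<k$. If $i_s\in S_t$ with $2\le s<t<k$, then $i_s\to i_{t+1}$ is an arc, which shortens the path. So (iii) holds, and we have a loop. This proves the claim.

For $a=n,n-1,\dots,1$ we now partition $\{a,\dots,n\}$ into intervals, and build a binary tree on each interval with its leaves in natural order. We maintain two properties:

(A) each interval is strongly connected in $\Gamma_a$;

(B) if $S\subseteq\{a,\dots,n\}$ and $b\in F(S)$, some cluster $B$ satisfies $\{\min S,b\}\subseteq B\subseteq S$.

The case $a=n$ is trivial. Let $I_1,I_2,\dots$ be the intervals for $a+1$, from left to right, and put

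$$B_0=\{a\},\qquad B_j=B_{j-1}\cup I_j .$$

Suppose $\min S=a$ and $b\in F(S)\cap I_j$. By (A) and (5), all of $I_1\cup\dots\cup I_j$ is reachable from $b$ in $\Gamma_{a+1}$. The claim gives $B_j\subseteq S$.

Let $r$ be the largest $j$ that occurs in this way, or $r=0$ if none does. Add the leaf $a$. For $j=1,\dots,r$, add a node with left subtree on $B_{j-1}$ and right subtree on $I_j$. Then (B) holds.

For (A), only $B_r$ with $r>0$ needs checking. There is an arc from $a$ to some $b\in I_r$. This $b$ reaches all of $B_r\setminus\{a\}$, and each of those vertices has an arc to $a$.

When $a=1$, join the trees in any way that preserves the order of the leaves. By (B), the resulting tree $T$ satisfies $F\subseteq F_T$. □

We can now state the classification.

**Theorem 2.** For a rule $F$ on $N$, the following are equivalent.

1. $F\subseteq F_T$ for some tree $T$.
2. $F$ is finite for major cycles with all P-matrices and all positive semi-definite matrices of order $n+1$.
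3. $F$ is finite for major cycles with all symmetric positive definite matrices of order $n+1$.
4. $F$ is finite for the Bard-type scheme with all P-matrices of order $n$.
5. $F$ is finite for the Bard-type scheme with all symmetric positive definite matrices of order $n$.

If they fail, then 3 and 5 fail on a circle of length at most $2n$ through the initial basis.

*Proof.* By Theorem 1, statement 1 implies the others. If statement 1 fails, Lemmas 3 and 2 give the required circle for statement 5, and (3) transfers it to statement 3. Statements 4 and 2 then fail as well. □

From now on, a *finite rule* is one satisfying these conditions.

**Example 2.** Let $n=4$. Take the least-index rule with three exceptions: choose 2 from $\{1,2,3\}$, choose 3 from $\{2,3,4\}$, and choose 4 from $\{3,4\}$. Any two of the exceptions are harmless, as the trees

$$((1,(2,3)),4),\qquad ((1,2),(3,4)),\qquad (1,(2,(3,4)))$$

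show. All three, together with $S_4=\{4,1\}$, form a loop and give a circle of length eight.

**Corollary 1.**

(a) For every finite rule there are an ordering of $N$ and a family of disjoint pairs such that the rule chooses the least index from every set that contains none of these pairs.

(b) The maximal finite rules are exactly the tree rules. Two trees give the same rule if and only if they differ only in the order of the leaves within cherries. The numbers of maximal finite rules, $1,1,6,54,660,\dots$, have exponential generating function $\frac12\big(1-\sqrt{1-4x+2x^2}\big)$.

*Proof.* (a) If $S$ contains no cherry, then $F_T(S)=\{\min S\}$.

(b) Suppose $F_T\subseteq F_{T'}$. For each cluster $B$ of $T$, we have $B=F_T(B)\subseteq F_{T'}(B)\subseteq B$. So $B$ is a cluster of $T'$. Both trees have $2n-1$ clusters, so their clusters coincide. The values of the rules on pairs then show that the two orders agree, except possibly within cherries. Conversely, reversing a cherry does not change the rule. The generating function $y$ therefore satisfies $y=x+y^2-x^2/2$. □

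Bland's rule orders variables, whereas Chang's orders rows. The next corollary shows how little room there is between the two.

**Corollary 2.** List the $2n$ variables in some order, and let the Bard-type scheme always exchange the first negative basic variable in the list. Cut the list at every place that separates no complementary pair. The scheme is finite for all P-matrices and all starting bases if and only if each piece contains at most two complementary pairs.

*Proof.* If the pieces are this small, order the rows by pieces and take a tree in which each two-row piece is a cherry. Every choice is then permitted by $F_T$.

For the converse, let $\ell_i<r_i$ be the positions of the two variables of row $i$. The intervals $[\ell_i,r_i]$ of one piece have a connected intersection graph. If there are at least three of them, we can number the rows so that interval 2 meets intervals 1 and 3, and $\ell_1<\ell_3$. Then

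$$\ell_2<r_1,\qquad \ell_3<r_2,\qquad \ell_1<r_3 .$$

Use the system in the proof of Lemma 2 with $k=3$ and $S_t=\{t,t'\}$, letting the earlier variable of each row play the part of $w$. This renaming is a principal pivot, so the matrix is still a P-matrix. At the basis $\{t\}$, the candidates have positions $r_t$ and $\ell_{t'}$, and the scheme chooses $t'$. It therefore follows (4). □

In particular, the natural list $w_1,\dots,w_n,z_1,\dots,z_n$ fails for every $n\ge3$.

# PART II

# OTHER ALGORITHMS AND THE LENGTH OF STALLING

## 1. Introduction

We first carry the classification over to Lemke's algorithm [12] and Cottle's parametric algorithm [3]. We then ask whether the freedom in the tree rules can shorten *stalling*, a run of pivots during which the point does not move. All matrices in this part are P-matrices.

## 2. Lemke's algorithm and Cottle's algorithm

Cottle's algorithm follows the solution of $(q+\alpha p,M)$, where $q\ge0$, as $\alpha$ increases from zero. Lemke's algorithm, with covering vector $e$, follows the solution of $(q+z_0e,M)$ as $z_0$ decreases to zero. In both, we apply $F$ to the set of rows tied in the ratio test. In Lemke's algorithm, $z_0$ leaves whenever it is blocking.

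Chang showed that, for a P-matrix, each algorithm runs as an initial segment of a major cycle for a bordered P-matrix, with the same sets of blocking rows. See [2, Part I, Theorem 1] and [2, Part II, Theorems 2 and 3], with their proofs.

**Theorem 3.**

(a) If $F\subseteq F_T$ for some tree $T$, both algorithms are finite for all P-matrices of order $n$.

(b) Suppose that $F$ is finite for one of the two algorithms with all symmetric positive definite matrices of order $n$, and let $s\in F(N)$. Then the restriction of $F$ to the subsets of $N\setminus\{s\}$ is contained in a tree rule. For Lemke's algorithm it suffices to assume finiteness with $e=\mathbf 1$.

*Proof.* Part (a) follows from Chang's reduction and Theorem 1.

For (b), number the rows so that $s=n$, and suppose the restriction is contained in no tree rule. Theorem 2 gives $(p,M)$, with $M$ symmetric positive definite of order $n-1$, and a permitted circle through the initial basis.

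Put $c=p+\mathbf 1$. Multiplying $M$ by a large constant preserves the circle and makes $|c^Tz|<1$ at each of its basic solutions. Let

$$M'=\begin{bmatrix}M+cc^T&c\\c^T&1\end{bmatrix}.$$

Apply Lemke's algorithm to $(-\mathbf 1,M')$ with $e=\mathbf 1$, or Cottle's algorithm to $(\mathbf 1-\alpha\mathbf 1,M')$. When the parameter equals 1, all the variables $w_i,z_i$ vanish. The tied sets are then the candidate sets of the Bard-type scheme for $(-\mathbf 1,M')$.

The first of these sets is $N$, so row $n$ may be chosen. After this pivot, the first $n-1$ rows read $w=p+Mz$, and the basic variable of row $n$ is $1-c^Tz$. It stays positive around the circle, so the algorithm can follow the circle forever. □

We do not know whether the deletion of $s$ in (b) can be avoided.

## 3. The length of stalling

By (3), the number of pivots of the Bard-type scheme is the length of stalling in a completely degenerate major cycle. For the least-index rule it can be $2^n-1$ [14]. We show that the best base for a finite rule is $\sqrt3$.

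**Lemma 4.** Let $T$ have $c$ cherries. There is a problem with a P-matrix of order $n$ on which $F_T$ permits only one run, and this run has $3^c2^{n-2c}-1$ pivots.

*Proof.* Split the ordered leaves into *blocks*: the cherries and the remaining single leaves. We add the blocks from right to left, alternating signs as in Murty's example [14]. At each stage we have:

- a problem with a P-matrix on the blocks added so far;
- a least-index run from its initial basis, visiting $L$ bases, in which no candidate set contains a cherry;
- an affine function $\varphi$ of $z$ whose values along the run are alternately positive and negative, starting with a positive one.

Initially there are no rows, $L=1$, and $\varphi$ is a positive constant. Before each stage, scale $\varphi$ so that $|\varphi|\ge4$ along the run. The old rows will not involve the new variables, so the new matrix is block triangular.

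For a single leaf, add the row $w=-\varphi+z$. At each old basis this row is pivoted exactly once: $z$ enters when $\varphi>0$ and leaves when $\varphi<0$. So $L$ doubles. The function $\varphi-2z$ alternates along the new run.

For a cherry, choose $\gamma$ larger than every value of $|\varphi|$ on the run, and add two rows, numbered 1 and 2 here:

$$w_1=-\varphi+z_1+\gamma z_2,\qquad w_2=1-z_1+z_2 .$$

Their diagonal block is a P-matrix. Their basic values are as follows.

| basis | row 1 | row 2 |
|---|---|---|
| $\emptyset$ | $-\varphi$ | $1$ |
| $\{1\}$ | $\varphi$ | $1-\varphi$ |
| $\{1,2\}$ | $(\varphi+\gamma)/(1+\gamma)$ | $(\varphi-1)/(1+\gamma)$ |

When $\varphi>0$, the block passes through $\emptyset,\{1\},\{1,2\}$. When $\varphi<0$, it passes through the same bases in reverse. The two rows are never candidates together, and $L$ triples.

At $\{1,2\}$ we have $0<z_1<2$. Hence $\varphi-2z_1$ has the sign of $\varphi$ at $\emptyset$ and $\{1,2\}$, and the opposite sign at $\{1\}$. It therefore alternates along the new run.

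In the final problem, no candidate set on the run contains a cherry. So $F_T$ permits only the least index. □

Now let $n=2m$, and take as blocks $\{1,2\},\{3,4\},\dots,\{n-1,n\}$.

**Pair rule.** Find the first block that meets $S$. If one of its rows is in $S$, choose that row. If both are, choose between them by tossing a fair coin.

All these choices are permitted by any tree having the blocks, in order, as its cherries. So the pair rule terminates whatever the coins show.

We analyze it block by block, in the manner of the product decomposition of Szabó and Welzl [16]. A *phase* of block $j$ is a maximal stretch of the run with no pivot in a later block.

**Lemma 5.** A phase of block $j$ contains at most three pivots in block $j$. Given the run up to the start of the phase, the expected number is at most two.

*Proof.* Apply the P-matrix property to the difference of two basic solutions. This gives the following fact.

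(∗) If two bases have different basic solutions, then in some row they have different basic variables, with values of strictly opposite signs.

During the phase, the basic variables of the later blocks are fixed. The four choices of basic variables in block $j$ form the corners of a square. Call a basis *settled* if no row of an earlier block is a candidate. Each corner has a settled basis, by the finiteness of Murty's scheme on the earlier rows. By (∗), all settled bases of one corner have the same basic solution.

Draw an arc from a corner to an adjacent one if the row in which they differ is a candidate at the settled bases of the first. Pivots in block $j$ occur only at settled bases, so they follow arcs.

Suppose two corners differ in a row which is a candidate at one of them. Then their settled solutions differ, and the row supplied by (∗) lies in block $j$. In particular, no edge of the square carries arcs in both directions.

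Let $u_0\to u_1\to u_2\to u_3$ be a path of three arcs. Its pivot rows are $i,l,i$, where $\{i,l\}$ is block $j$. Row $i$ is negative at both $u_0$ and $u_2$. By (∗), row $l$ has opposite signs at these two corners. It is not negative at $u_2$, so it is negative at $u_0$. Thus $u_0\to u_3$ is an arc, and no arc leaves $u_3$.

Hence there are at most three pivots in block $j$. When three are possible, the first is decided by a coin, and with probability $\frac12$ it is the only one. □

Call $(p,M)$ *nondegenerate* if no basic solution has a zero basic variable.

**Theorem 4.** Consider the Bard-type scheme with P-matrices of order $n=2m$.

(a) For every finite rule there is a nondegenerate problem on which every permitted run has at least $3^m-1$ pivots.

(b) On every problem, the pair rule makes at most $3^m-1$ pivots in expectation.

(c) There is a finite deterministic rule that makes $O(n\,3^m)$ pivots on every nondegenerate problem.

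*Proof.* (a) Apply Theorem 2 and Lemma 4, noting that $3^c2^{n-2c}\ge3^m$. All basic values on the run of Lemma 4 are nonzero. So a small perturbation of $p$ makes the problem nondegenerate without changing the run.

(b) Let $X_j$ be one plus the number of pivots in the blocks after block $j$, for $0\le j\le m$. Then $X_m=1$, and block $j\geq1$ has $X_j$ phases. Lemma 5 gives $\mathrm E X_{j-1}\le3\,\mathrm E X_j$. Hence $\mathrm EX_0\le3^m$.

(c) Toss the coin for each set $S$ once, in advance. Every outcome is a finite deterministic rule. In a nondegenerate problem, distinct bases have distinct candidate sets by (∗), and the run repeats no basis. So no coin is consulted twice, and on each fixed problem the run has the same distribution as in (b).

The run depends on the problem only through the map from bases to candidate sets. Nondegenerate problems with P-matrices give only $2^{O(n^3)}$ such maps [9]. Bound their number by $e^R$, where $n\le R=O(n^3)$. Define

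$$t_m=1,\qquad t_{j-1}=\min\big\{4t_j,\ 3t_j+\lceil3\sqrt{Rt_j}\,\rceil\big\}.$$

By Lemma 5 and the Azuma–Hoeffding inequality, the first $t_j$ phases of block $j$ contain more than $2t_j+3\sqrt{Rt_j}$ pivots in that block with probability at most $e^{-2R}$. (Missing phases count as empty.) Since $m\,e^Re^{-2R}<1$, some outcome of the coins avoids all these events, for all blocks and all maps. For the resulting rule, induction gives $X_j\le t_j$ for every $j$.

It remains to estimate $t_0$. We have $t_{m-s}\ge3^s$ and

$$\frac{t_{j-1}}{3t_j}\le\min\Big\{\frac43,\ 1+2\sqrt{R/t_j}\Big\}.$$

Starting from $j=m$, the first $\lceil\log_3R\rceil$ of these ratios have product $O(R^{\log_3(4/3)})=O(n)$. The remaining ratios have a bounded product. Therefore $t_0=O(n\,3^m)$. □

**Remark.** Part (c) is an existence statement, and gives no short description of the rule. Part (a) also applies to any method that uses memory or randomness to choose within a finite rule. It says nothing about methods whose choices lie in no tree rule and which avoid circling by other means.
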